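# A short proof that the URNS model can be learned from unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The URNS model treats extraction counts as Poisson observations of a mixture of two Zipf distributions, one for correct extractions and one for errors. Downey, Etzioni and Soderland showed that its parameters can be estimated from unlabeled counts, and deduced a PAC guarantee. Their proof imports a nonparametric estimator of the mixing density and then recovers the parameters from it by separate constructions.

We give a self-contained proof that needs neither step. Different parameters produce different count distributions, and one variance bound then shows that fitting the histogram of counts recovers all the parameters at once. The proof uses no monotonicity assumption and no known bounds on the parameters. We also derive the PAC guarantee, correct the constant in its printed statement, and show that the corrected constant is sharp.

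*Keywords:* Information extraction; Unsupervised learning; Poisson mixtures

## 1. Introduction

An unsupervised information extraction system proposes candidate facts and must judge them without being told which are true. Its main evidence is repetition. The URNS model [4,5] converts the number of times a candidate was extracted into a probability that it is correct. The conversion depends on how frequencies are distributed among correct candidates and among errors, but the system sees only the two populations mixed together. Can both distributions be recovered from the mixture?

The main theoretical result of Downey, Etzioni and Soderland is that they can [5, Theorem 8], and that PAC learning from unlabeled data follows [5, Proposition 11]. This paper gives an elementary proof of both statements.

### 1.1. Fitting the histogram of counts

The proof in [5] starts from a theorem of Loh [9], which supplies pointwise estimates of the mixing density of a Poisson mixture. It then obtains the exponents from logarithmic ratios, the outer endpoints from a lattice search, and the inner endpoints from a jump detector. The search is calibrated using bounds assumed known to the learner.

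We examine only *exact* densities, where it is easy to see that the parameters are determined. Compactness then accounts for sampling error in all the parameters together. The outside facts needed are Weierstrass approximation, dominated convergence, Markov's inequality, and the extreme value theorem.

Two points about the statements in [5] need to be settled in advance.

- In Theorem 8, the number of labels grows while the mixing density stays fixed. This is how the proof in [5] applies Loh's theorem, and we do the same.
- Proposition 11 is printed with the bound $1-\epsilon/2$ on the area of the confusion region. The last step of its proof needs $\epsilon/2$, which is the bound we use.

Section 3.3 shows that the first statement is false if the urn is instead renormalized as it grows, and that the second is false with the printed bound.

### 1.2. Paper outline

Section 2 sets up the model. Section 3 contains the proofs, followed by the counterexamples, two refinements, and related work. Section 4 lists open questions, and Section 5 concludes.

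## 2. The URNS model

The urn contains $u$ candidate extractions, called *labels*. Label $i$ has a class $Y_i$, which is either $C$ (target) or $E$ (error), a frequency $\Lambda_i$, and a count $K_i$. As in the proof in [5], the learner knows the sample size $n>0$ and receives the $u$ counts. It is given neither the classes nor the frequencies.

### 2.1. The Zipfian case

We use the eight-parameter form of the model from [5, Eq. (23)]. For $S\in\{C,E\}$, let

$$
g_S(\lambda)=L_S\,\lambda^{-1-1/z_S}\,\mathbf 1[a_S\le\lambda<b_S],\qquad g=g_C+g_E .
$$

Let $\Theta$ be the set of vectors $\theta=(L_S,z_S,a_S,b_S)_{S\in\{C,E\}}$ with positive entries such that

$$
a_S<b_S,\qquad a_E<a_C,\qquad b_E<b_C,\qquad (L_C,z_C,a_C)\ne(L_E,z_E,b_E). \tag{1}
$$

This is an open subset of $\mathbb R^8$. The last condition excludes only a single power law cut into two adjacent pieces, where the cut leaves no trace in $g$. Our assumptions are as follows.

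- **A1** The true parameter $\theta$ lies in $\Theta$ and does not change with $u$.
- **A2** The triples $(Y_i,\Lambda_i,K_i)$ are independent. A uniformly chosen label has class $S$ and frequency in $B$ with probability $\int_B g_S$.
- **A3** Given $Y_i$ and $\Lambda_i$, the count $K_i$ is Poisson with mean $n\Lambda_i$.

Assumption A2 allows the classes to be either random or fixed in advance.

Every density in the Zipfian Case (ZC) of [5] is covered. There, class $S$ has $m_S$ labels, each with frequency $f_S(x)=\alpha_Sx^{-z_S}$ for $x$ uniform on $[1,m_S+1]$. A change of variables gives

$$
b_S=\alpha_S,\qquad a_S=\alpha_S(m_S+1)^{-z_S},\qquad L_S=\frac{\alpha_S^{1/z_S}}{(m_C+m_E)\,z_S}. \tag{2}
$$

Assumption ZC3 places some errors below every target frequency, so $a_E<a_C$. Assumption ZC4 places some targets above every error frequency, so $b_E<b_C$. Finally, $(L_C,z_C)=(L_E,z_E)$ would force $b_C=b_E$ by Eq. (2). Thus Eq. (1) holds.

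The parameters of $f_C$ and $f_E$ are continuous functions of $\theta$ by Eq. (2), as is the extraction precision $p=\int\lambda g_C/\int\lambda g$. It therefore suffices to estimate $\theta$.

### 2.2. Predicted and observed counts

For any $\theta\in\Theta$, whether or not its $g$ integrates to one, define

$$
q_S^\theta(k)=\int_0^\infty g_S(\lambda)\,\frac{e^{-n\lambda}(n\lambda)^k}{k!}\,d\lambda\quad(k\ge0),\qquad q^\theta=q_C^\theta+q_E^\theta .
$$

Primes will mark quantities belonging to a second parameter $\theta'$. Poisson probabilities sum to one, so $\|q_S^{\theta'}-q_S^{\theta}\|_1\le\int|g_S'-g_S|$. The right side tends to zero as $\theta'\to\theta$, by dominated convergence. Hence $q_S^\theta$ and $q^\theta$ depend continuously on $\theta$ in $\ell^1$, and therefore in $\ell^2$.

Let $r_S(k)$ be the fraction of all labels that have class $S$ and count $k$. The learner observes the histogram $r=r_C+r_E$. Each of these fractions is an average of $u$ independent indicators, and the variance of an indicator is at most its mean. So, at the true $\theta$,

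$$
\mathbf E\big(r_S(k)-q_S^\theta(k)\big)^2\le\frac{q_S^\theta(k)}u,
\qquad
\mathbf E\,\|r-q^\theta\|_2^2\le\sum_k\frac{q^\theta(k)}u=\frac1u. \tag{3}
$$

## 3. URNS: Theoretical results

We address three questions in turn.

1. Can the parameters be recovered from the histogram of counts?
2. Does the fitted model identify the target concept?
3. Are the conventions of Section 1.1 necessary?

### 3.1. Learning unknown parameters

We first show that the exact count distribution determines the parameters.

**Lemma 1.** *If $\theta,\theta'\in\Theta$ and $q^\theta=q^{\theta'}$, then $\theta=\theta'$.*

**Proof.** The function $(g(\lambda)-g'(\lambda))e^{-n\lambda}$ is bounded and vanishes outside a compact interval. By hypothesis it is orthogonal to $\lambda^k$ for every $k\ge0$. Polynomials are dense in $L^2$ of that interval, so $g=g'$ almost everywhere, and then everywhere by right-continuity.

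The two ends of the support give $a_E=a_E'$ and $b_C=b_C'$. Just above $a_E$ only the error components are present, so $(L_E,z_E)=(L_E',z_E')$. Just below $b_C$ only the target components are present, so $(L_C,z_C)=(L_C',z_C')$.

By symmetry, assume $b_E\le b_E'$, and consider the identity

$$
g_E'-g_E=g_C-g_C'.
$$

The left side is the error power law restricted to $[b_E,b_E')$. If this interval is nonempty, the right side is nonnegative and nonzero, so it is the target power law restricted to $[a_C,a_C')$. Then $(L_C,z_C,a_C)=(L_E,z_E,b_E)$, contrary to Eq. (1). Hence both sides vanish, which gives $b_E=b_E'$ and $a_C=a_C'$. □

The open set $\Theta$ is the increasing union of the compact sets

$$
\Theta_j=\{\theta:\ |\theta|\le j,\ \operatorname{dist}(\theta,\mathbb R^8\setminus\Theta)\ge1/j\},\qquad j=1,2,\dots
$$

**Definition 2.** A parameter $\theta'$ **fits** the data if $\|q^{\theta'}-r\|_2\le u^{-1/4}$. The estimate $\hat\theta$ is any fitting parameter in the first $\Theta_j$ that contains one. If nothing fits, $\hat\theta$ is an arbitrary element of $\Theta$.

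There are only countably many possible histograms, so any fixed rule for making these choices is measurable. We can now prove Theorem 8 of [5].

**Theorem 3.** *Assume A1–A3, and fix $n$ and $\epsilon,\delta>0$. For all sufficiently large $u$, with probability at least $1-\delta$, we have $|\hat\theta-\theta|<\epsilon$.*

**Proof.** Choose $J$ with $\theta\in\Theta_J$. On the compact set $\{\theta'\in\Theta_J:|\theta'-\theta|\ge\epsilon\}$, the function $\|q^{\theta'}-q^\theta\|_2$ is continuous, and it is positive by Lemma 1. It is therefore bounded below on that set by some $\gamma>0$.

By Eq. (3) and Markov's inequality, $\theta$ itself fits with probability at least $1-u^{-1/2}$. When it does, $\hat\theta$ lies in $\Theta_J$ and also fits, so

$$
\|q^{\hat\theta}-q^\theta\|_2\le2u^{-1/4}.
$$

If $u>(2/\gamma)^4$, this forces $|\hat\theta-\theta|<\epsilon$. If also $u\ge\delta^{-2}$, the failure probability is at most $\delta$. □

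The proof does not use the monotonicity assumption ZC2, the known constants in ZC3–ZC5, or the value of $p$.

### 3.2. PAC learnability under URNS

Suppose now that label $i$ also has an observed feature vector $\mathbf x_i$, and that $Y_i=c^*(\mathbf x_i)$ for a target concept $c^*$ in a known class $\mathcal C$. The features may depend on the counts in any way. As in [5], the examples are the labels that URNS classifies.

**Definition 4.** The class $\mathcal C$ is **$\epsilon$-separable** if every two of its concepts disagree on more than a fraction $\epsilon$ of the examples.

**Definition 5.** The **area of the confusion region** is

$$
\beta=\min_{\tau\ge0}\left[\int_0^\tau g_C+\int_\tau^\infty g_E\right].
$$

The fitted URNS classifier assigns class $C$ when its estimated probability exceeds $1/2$. Equivalently, it accepts the counts in

$$
\hat A=\{k:q_C^{\hat\theta}(k)>q_E^{\hat\theta}(k)\}.
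$$

The learner returns the concept that disagrees with this classifier on the fewest examples. The next theorem is Proposition 11 of [5], with the corrected constant.

**Theorem 6.** *Assume A1–A3 and $\beta<\epsilon/2$, and let $\delta>0$. For every sufficiently large $n$, and then all sufficiently large $u$, the following holds with probability at least $1-\delta$. The fitted classifier errs on less than a fraction $\epsilon/2$ of the examples, and if $\mathcal C$ is $\epsilon$-separable, the learner returns exactly $c^*$.*

**Proof.** Write $Q=(q_C^\theta,q_E^\theta)$, $\hat Q=(q_C^{\hat\theta},q_E^{\hat\theta})$ and $R=(r_C,r_E)$. For a set $A$ of counts and a pair of sequences $s=(s_C,s_E)$, put

$$
\operatorname{err}(A,s)=\sum_{k\notin A}s_C(k)+\sum_{k\in A}s_E(k).
$$

The fraction of examples misclassified is $\operatorname{err}(\hat A,R)$. The set $\hat A$ minimizes $\operatorname{err}(\cdot,\hat Q)$, and replacing $s$ by $s'$ changes $\operatorname{err}(A,s)$ by at most $\|s-s'\|_1$. Thus, for every $A$,

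$$
\operatorname{err}(\hat A,R)\le\operatorname{err}(A,Q)+2\|\hat Q-Q\|_1+\|R-Q\|_1. \tag{4}
$$

Take $A=\{k:k>n\tau\}$, where $\tau$ attains $\beta$. Given frequency $\lambda$, the ratio $K_i/n$ has mean $\lambda$ and variance $\lambda/n$, so it tends to $\lambda$ in probability as $n\to\infty$. By dominated convergence, $\operatorname{err}(A,Q)\to\beta$. Fix any $n$ large enough that $\operatorname{err}(A,Q)<\epsilon/2$.

Now let $u\to\infty$. The second term in Eq. (4) tends to zero in probability, by Theorem 3 and continuity. So does the third, since Eq. (3) and dominated convergence give

$$
\mathbf E\|R-Q\|_1\le\sum_{S,k}\min\{2q_S^\theta(k),\,u^{-1/2}\}\longrightarrow0 .
$$

This proves the claim about the classifier. On the same event, separability and the triangle inequality show that every concept other than $c^*$ disagrees with the classifier on more than a fraction $\epsilon/2$ of the examples. The learner therefore returns $c^*$. □

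The required $n$ and $u$ do not depend on $\mathcal C$ or $c^*$. One may instead measure separability under a distribution from which the examples are drawn independently. For finite $\mathcal C$, and in particular for a finite instance space, the law of large numbers then gives separability on the sample with probability tending to one. Exact recovery follows in that setting as well.

### 3.3. Necessity of the two conventions

Both counterexamples come from one family of urns. Take $m_C=m_E=m\ge3$, $z_C=z_E=z\in\{2,3\}$, and $p=0.9$, so that $\alpha_C=9\alpha_E$.

These urns satisfy all the assumptions of [5]. Assumptions ZC1 (the Zipfian mixture) and ZC5 (both classes have mass bounded below) are immediate. Assumptions ZC3 and ZC4 hold with the indices $m$ and $2$, because $f_E(m)<f_C(m+1)$ and $f_C(2)>f_E(1)$.

For ZC2, note that $a_E<a_C<b_E<b_C$. Across the support, the function $\eta=g_C/g$ is first $0$, then a constant in $(0,1)$, and then $1$. Write $\mathbf E_k$ for expectation given count $k$, for a uniformly chosen label. Since $\eta$ is nondecreasing and nonconstant, $\Lambda$ and $\eta(\Lambda)$ have positive covariance under $\mathbf E_k$. Therefore

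$$
P(C\mid k+1)=\frac{\mathbf E_k[\Lambda\,\eta(\Lambda)]}{\mathbf E_k[\Lambda]}>\mathbf E_k[\eta(\Lambda)]=P(C\mid k),
$$

which is ZC2.

**Proposition 7.**

*(a) Suppose the urn is renormalized for each $u$ to have expected total frequency one, while $n$ stays fixed. Then no estimator of the exponents is consistent throughout the ZC.*

*(b) For no learner can the hypothesis $\beta<\epsilon/2$ in Theorem 6 be replaced by $\beta<1-\epsilon/2$, or by $\beta<\kappa\epsilon$ with a constant $\kappa>1/2$.*

**Proof.** (a) Let $u=2m$. By Jensen's inequality, all counts are zero with probability $\mathbf E\exp(-n\sum_i\Lambda_i)\ge e^{-n}$, whether $z=2$ or $z=3$. The estimate made on this outcome cannot be within $1/3$ of both values. So, for every $u$, it fails for one of them with probability at least $e^{-n}/2$.

(b) Fix one density $g$ from the family. Give each label independent features $(\Lambda,V)$, where its frequency $\Lambda$ has density $g$ and $V$ is an independent uniform variable on $[0,1]$. Let $c$ assign class $C$ when $V<\eta(\Lambda)$, and let $c'$ assign class $C$ when $1-V<\eta(\Lambda)$.

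Either target produces the components $g_C$ and $g_E$, and the observed features and counts have the same law under both. The two concepts disagree with probability

$$
2\int\min(g_C,g_E)=2\beta>0,
$$

where the equality holds because $\eta$ is nondecreasing.

For any $\epsilon<2\beta$, the class $\{c,c'\}$ is thus $\epsilon$-separable in distribution, and on the sample with probability tending to one. Under separability no output is within $\epsilon/2$ of both concepts. Every learner therefore fails for one of the two targets with probability at least $1/2-o(1)$. Yet $\beta\le1/2<1-\epsilon/2$, and $\beta<\kappa\epsilon$ when $\epsilon$ is close enough to $2\beta$. □

### 3.4. Learning from less data

The proof of Theorem 3 adapts to two settings with fewer observations. Neither is needed above.

**Sixteen entries of the histogram suffice.** The function $h=g-g'$ is a signed sum of four truncated powers. Order their endpoints as $t_1\le\dots\le t_8$. On $(t_j,t_{j+1})$, at most $\min(j,8-j)$ of the powers are present. A nonzero combination of $d$ real powers has at most $d-1$ positive zeros: divide by one power, differentiate, and apply Rolle's theorem inductively. Counting these zeros and the six inner endpoints, $h$ changes sign at most $9+6=15$ times.

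There is consequently a nonzero polynomial $P$ of degree at most $15$ with $Ph\ge0$ almost everywhere. If $q^\theta$ and $q^{\theta'}$ agree at $k=0,\dots,15$, then $\int Ph\,e^{-n\lambda}\,d\lambda=0$, so $h=0$ almost everywhere. Lemma 1 and Theorem 3 therefore hold using only these entries.

**Unseen labels can be omitted.** Suppose only the $v$ labels with positive counts are reported. Restrict each $\Theta_j$ by the closed condition $\int g=1$, condition both $r$ and $q^\theta$ on $k\ge1$, and use tolerance $v^{-1/4}$.

If two conditional distributions agree, then $\lambda e^{-n\lambda}(g-\rho g')$ is orthogonal to all polynomials for some constant $\rho$. Hence $g=\rho g'$, normalization gives $\rho=1$, and the rest of Lemma 1 applies. By Eq. (3), $v/u\to1-q^\theta(0)>0$ in probability, and the conditional histogram has $\ell^2$ error $O_P(u^{-1/2})$. The true parameter thus fits with probability tending to one while the tolerance tends to zero, which is all the compactness argument requires.

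### 3.5. Related work

The closest work is that of Downey, Etzioni and Soderland [5], and we know of no other proof of their two results. The model and the eight-parameter form are theirs. So are the ideas of reading each power law at the end of the support where it appears alone, and of returning the nearest concept. Their PAC result extends one of Downey and Etzioni [3], which assumes conditional independence between the count and the other features.

The general techniques we use are classical. Identifiability of Poisson mixtures goes back to Feller [6]; see also Teicher [12]. Estimation by matching distributions is the minimum distance method of Wolfowitz [14], and Le Cam and Schwartz [8] study when consistent estimators exist. Stabilizing an inverse problem by compactness is due to Tikhonov [13], and Definition 2 is a form of the residual method [7]. Eq. (4) rests on the usual comparison for plug-in classifiers [2, Chapter 2]. The sign-change argument in Section 3.4 comes from moment theory, and Sarig and Yomdin [11] apply it to piecewise algebraic functions. Our contribution is to show that a short direct argument of this kind replaces both the density estimator and the constructions built on it in [5].

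Ohannessian, Tan and Dahleh [10] apply minimum distance estimation to counts over large alphabets, with finitely supported mixing distributions. Devroye and Dytso [1] consider it for arbitrary mixing densities, and also treat Poisson probabilities as moments. Their argument invokes $L^1$ continuity of the inverse map over all densities, which we cannot use. The densities $1+\sin(2\pi j\lambda)$ on $[1,2]$ stay a fixed $L^1$ distance from the uniform density, although their count distributions converge to its count distribution. In our proof, the compact sets $\Theta_j$ supply the needed continuity.

## 4. Future work

Like the proof in [5], ours gives no explicit sample size in terms of the model parameters. For Theorem 3, the missing quantity is the gap $\gamma$, and a lower bound on it would give a finite-sample guarantee. We also make no claim about running time. Section 3.4 reduces estimation to approximately solving sixteen equations in eight unknowns, which may be a useful starting point for an efficient algorithm.

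## 5. Conclusions

The parameters of URNS can be learned from unlabeled data because the count distribution determines them and the observed histogram converges to that distribution. Compactness joins these two facts without any nonparametric density estimation. The fitted model then identifies the target in an $\epsilon$-separable class whenever the confusion region has area below $\epsilon/2$, and the factor $1/2$ cannot be increased.
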